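# From Bounds to Prices: Robust Option Replication from Forecasts of Realized Moments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A restriction on quadratic variation gives robust bounds for option prices, but when the stock can jump it does not give a price. We show that higher realized moments close the gap. Suppose that returns satisfy $|r_j|\le m\le 1/2$ and that the sums $\sum_j r_j^p$, $p=2,\dots,k$, are known in advance to within $\varepsilon^p$. The order and number of the returns are unknown, and there is no probability model. For $k\ge3$, a portfolio of constant-leverage strategies replicates a European call on every such path. The error is $O(me^{-ck}+\varepsilon)$ times the geometric mean of the strike and the maximal stock price. The cost is given by an explicit formula in which a convolution of exponential laws replaces the normal law of Black and Scholes. For $k\ge4$, volatility $q\in[m,1]$ and small enough $\varepsilon$, the no-arbitrage interval of an at-the-money call has width $O(e^{-ck}m^2/q)$. In the worst case over forecasts, this rate is optimal up to the constant in the exponent.

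## 1. Introduction

Black and Scholes (1973) determine the price of an option from one number, the volatility. Their argument needs no probabilities, but it does need a continuous price path. DeMarzo, Kremer and Mansour (2005), henceforth DKM, drop continuity. They let an adversary choose the returns subject to a bound on quadratic variation, and they turn regret guarantees into arbitrage bounds for calls. The cost of this robustness is that an interval replaces the price.

We ask whether one can keep the jumps and the adversary and still obtain a price. The answer is yes, if the forecast of quadratic variation is supplemented by accurate forecasts of the realized moments $Q_p=\sum_j r_j^p$ for $p=3,\dots,k$. Like volatility, these numbers ignore the order of the returns. For any positive forecast tolerance they are also consistent with every positive terminal stock price.

We assume throughout that returns are at most $m\le1/2$ in absolute value. Take any list $b=(b_i)$ of returns that has the forecast moments, let $E_i$ be independent standard exponential variables, and set

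$$Y_b=\prod_i(1+b_i)e^{-b_iE_i},\qquad C_b(K)=\mathbb E\,(Y_b-K)^+ . \tag{1}$$

We prove three results about this formula.

First, for $k\ge3$ a strategy that starts with $C_b(K)$ and trades only the stock and the bond replicates the call with strike $K$. On every path consistent with the forecast, its error is exponentially small in $k$, apart from a term that is linear in the tolerance (Proposition 2). Jumps need not be small. A single one may account for all of the volatility.

Second, let $k\ge4$ and let the volatility $q=\sqrt{Q_2}$ lie in $[m,1]$. For small tolerance, every arbitrage-free price of the at-the-money call is within $O(e^{-ck}m^2/q)$ of $C_b(1)$ (Proposition 3). With quadratic variation alone, the interval at a strike one standard deviation from the money can have width at least of order $m$. Thus realized skewness and kurtosis gain a factor $m/q$, and further moments give geometric gains.

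Third, this rate is optimal up to the constant in the exponent. In the worst case it cannot be improved by any other $k$ statistics $\sum_j\phi(r_j)$ with $\phi$ continuous and $O(r^2)$ at zero (Proposition 4).

The link to regret is direct. A strategy with constant leverage $\zeta$ ends with $S_n^\zeta$ times a regret factor, and this factor does not depend on the order of the returns. DKM bound it by the quadratic variation. If the factor could be predicted, the strategy would replicate a power of the stock price, and a call is a mixture of such powers.

The difficulty is that the kink of the call requires very high leverage, at which the expansion of the regret factor in moments diverges. We show that even for leverage exponentially large in $k$, either the moments nearly determine the regret factor, or the factor is so large that the corresponding hedge can be postponed.

### 1.1. Illustration

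**EXAMPLE 1 (One crash).** The stock is worth \$1 and the interest rate is zero. We know that the stock will fall by 20% exactly once. Otherwise it drifts, up or down and by any amount, in steps whose quadratic variation is negligible. Before the crash, hold a portfolio worth

$$u(S)=\tfrac14(0.8S)^5\ \text{ if } S\le1.25,\qquad u(S)=S-1\ \text{ if } S\ge 1.25,$$

with $u'(S)$ shares. Below $1.25$ the leverage is five, so the crash wipes out the account and also leaves the option out of the money. Above $1.25$ we hold one share and owe \$1. In both cases our wealth after the crash is $(S-1)^+$, and from then on it suffices to hold one share whenever $S>1$. Hence the at-the-money call is worth $u(1)=0.0819$, whatever the timing or likelihood of the crash. This is (1) with $b=(-0.2)$.

**EXAMPLE 2 (Same volatility, different prices).** Replace the crash by a single rise of 20%. Formula (1) gives $0.0670$. Replace it by many tiny moves with the same quadratic variation, and (1) tends to the Black–Scholes price $0.0797$. A bound based on quadratic variation must allow for all three values, while the third moment tells them apart. In general, finitely many moments do not reveal the individual jumps, and the adversary can choose among the compatible ones as the price evolves. Our results limit what he can gain from this freedom.

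### 1.2. Literature Review

For continuous paths with known quadratic variation, pathwise replication is due to Bick and Willinger (1994); see also Mykland (2000) and Vovk (2012). The adversarial model with jumps is developed in DKM and in DeMarzo, Kremer and Mansour (2006, 2016). Abernethy, Frongillo and Wibisono (2012) and Abernethy et al. (2013) recover the Black–Scholes price when the permitted jumps shrink to zero. Lam and Liu (2014) give upper bounds with adversarial jumps, and Stolyarov et al. (2021) solve related extremal problems for martingales with bounded square function. These results give either a unique price when jumps vanish, or bounds when they do not.

A second literature hedges jumps with additional securities: power-jump assets in Corcuera, Nualart and Schoutens (2005), moment swaps in Yip, Olhede and Stephens (2008), and European options in Carr, Lee and Lorig (2021). These papers assume a class of stochastic models. Here the moments only restrict the path and are not traded. Moment corrections to normal approximations appear in Jarrow and Rudd (1982) for options and in Mykland (1993) for martingales. We know of no earlier pathwise replication result, or rate, based on finitely many realized moments with jumps that do not vanish.

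Several of our tools are borrowed. The invariance of constant-leverage wealth under reordering is central to Cover (1991). Products with imaginary leverage are the device of McLeish (1974) for the martingale central limit theorem. The Fourier representation of the call is that of Lewis (2001). The density of $\ln Y_b$ is a Pólya frequency function in the sense of Schoenberg (1951). We also use Hermite's interpolation formula for the Cauchy kernel, and we use Borsuk's theorem as in DeVore, Howard and Micchelli (1989).

## 2. Model

Fix $0<m\le1/2$. A *list* is a finite, possibly empty, sequence of numbers in $[-m,m]$. A price path is a list $r=(r_1,\dots,r_n)$, with $S_0=1$ and $S_j=S_{j-1}(1+r_j)$. The interest rate is zero. For any list $R$ we write $Q_p(R)=\sum_{x\in R}x^p$.

**DEFINITION 1.** A *forecast* consists of a list $b$, an order $k\ge2$ and a tolerance $\varepsilon\ge0$. The paths consistent with it are

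$$\Psi=\{r:\ |Q_p(r)-Q_p(b)|\le\varepsilon^p\ \text{ for } p=2,\dots,k\}.$$

We write $q^2=Q_2(b)$.

The set $\Psi$ depends on $b$ only through its moments. The tolerance allows, for instance, any additional returns of total volatility at most $\varepsilon$. Since a drift spread over many periods has little volatility, $S_n$ can be any positive number when $\varepsilon>0$.

A strategy starts with $G_0$ and holds $\Delta_j(r_1,\dots,r_j)$ shares after date $j$, so that $G_{j+1}=G_j+\Delta_j(S_{j+1}-S_j)$. The investor is not told $n$. A strategy is *admissible* if, for some constant $B$, it satisfies $G_j\ge-B(1+S_j)$ at all dates on all paths in $\Psi$. These conventions exclude doubling strategies. They matter here, because an investor who knows that $Q_3<0$ knows that a fall will occur.

**DEFINITION 2.** The upper price $V^+(K)$ is the infimum of $G_0$ over admissible strategies with $G_n\ge(S_n-K)^+$ on $\Psi$. The lower price $V^-(K)$ is the supremum of $-G_0$ over admissible strategies with $G_n\ge-(S_n-K)^+$ on $\Psi$.

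A call price outside $[V^-(K),V^+(K)]$ gives an arbitrage, conditional on the forecast.

Below, $x\lesssim y$ means that $x$ is at most an absolute constant times $y$. The letters $c,c_1,c_2,c_3$ denote positive absolute constants, and $c$ may change from line to line.

## 3. Regret

### 3.1. The regret factor and the pricing formula

Start with \$1 and keep a multiple $\zeta$ of wealth in the stock. Final wealth is

$$\prod_j(1+\zeta r_j)=S_n^\zeta\,A_r(\zeta),\qquad\text{where}\quad A_R(\zeta)=\prod_{x\in R}\frac{1+\zeta x}{(1+x)^\zeta}. \tag{2}$$

We call $A_r(\zeta)$ the *regret factor* relative to the benchmark $S_n^\zeta$. For real $\zeta$, the left side of (2) is, up to its initial value, the weight that the momentum strategy of DKM assigns to the stock.

We allow complex $\zeta$, since the real and imaginary parts of a complex strategy are ordinary strategies. Unless stated otherwise, $\zeta=\frac12+i\lambda$ with $\lambda$ real. On this line,

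$$\left|\frac{1+\zeta x}{(1+x)^\zeta}\right|^2=1+\frac{|\zeta|^2x^2}{1+x}\ \ge 1. \tag{3}$$

The Fourier transform of $e^{-|y|/2}$ gives

$$(S-K)^+=S-\frac1{2\pi}\int_{\mathbb R}\frac{S^\zeta K^{1-\zeta}}{|\zeta|^2}\,d\lambda . \tag{4}$$

By (1), $\mathbb E\,Y_b^z=1/A_b(z)$ whenever every $1+zb_i$ has positive real part. In particular $\mathbb E\,Y_b=1$, and

$$C_b(K)=1-\frac1{2\pi}\int_{\mathbb R}\frac{K^{1-\zeta}}{|\zeta|^2A_b(\zeta)}\,d\lambda. \tag{5}$$

Our first result says that this value lies in the no-arbitrage interval, which is therefore not empty. All proofs are in the Appendix.

**PROPOSITION 1.** For every forecast with $\varepsilon>0$ and every $K>0$,

$$V^-(K)\le C_b(K)\le V^+(K).$$

### 3.2. What the moments reveal about regret

We group leverages by size. For $\Lambda=2,4,8,\dots$, *block* $\Lambda$ is the set of $\lambda$ with $\Lambda/8\le|\zeta|\le\Lambda/2$. We measure the size of a list at this scale by

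$$H(R)=\sum_{x\in R}\ln(1+\Lambda^2x^2).$$

Two kinds of blocks receive a threshold $L$:

- A block is *low* if $\Lambda m\le1/2$. We then set $L=800(k-1)\ln\frac1{\Lambda m}$.
- A block is *high* if $1/2<\Lambda m\le e^{k/500}$ and $k\ge1000$. We then set $L=k/100$.

A low or high block is *active* if $\Lambda\varepsilon\le1/8$. All other blocks are *idle*. Only finitely many blocks are active. For an active block put

$$\delta=e^{-L/800},\qquad \kappa=L\delta+\Lambda^2\varepsilon^2 .$$

Note that $L\ge1$ and $\kappa\lesssim1$, and that $\delta=(\Lambda m)^{k-1}$ in a low block.

Call two lists $R,R'$ *close* if $|Q_p(R)-Q_p(R')|\le2\varepsilon^p$ for $p=2,\dots,k$.

**LEMMA 1.** Consider an active block and two close lists $R,R'$.

(i) If $H(R)\le L$, then $H(R')\le2L$.

(ii) If $H(R),H(R')\le2L$, then $|A_{R'}(\zeta)/A_R(\zeta)-1|\lesssim\kappa$ throughout the block.

In a low block this is a Taylor expansion. In a high block the Taylor series may diverge, but a bound on $H$ leaves room for only a few large returns. We therefore use a polynomial that is exact at those returns and accurate near zero.

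### 3.3. Replication

Choose a smooth $\chi\ge0$ supported in $[1/8,1/2]$ with $\sum_{l\in\mathbb Z}\chi(2^{-l}t)=1$ for $t>0$. For a function $u$ of $\lambda$, define

$$I_\Lambda[u](S)=\frac1{2\pi}\int\chi\!\left(\frac{|\zeta|}\Lambda\right)\frac{S^\zeta K^{1-\zeta}}{|\zeta|^2}\,u(\lambda)\,d\lambda .$$

By (4) and (5),

$$(S-K)^+=S-\sum_\Lambda I_\Lambda[1](S),\qquad C_b(K)=1-\sum_\Lambda I_\Lambda[1/A_b](1).$$

We hedge each active block separately. A *completion* at date $j$ is a list $R$ such that $(r_1,\dots,r_j,R)\in\Psi$. Any two completions at the same date are close.

1. Do not trade until the first date $\tau$ at which some completion has $H\le L$. On a path in $\Psi$ we have $\tau\le n$, because the empty list is a completion at date $n$.
2. At date $\tau$ select any completion $R$, taking $R=b$ if $\tau=0$.
3. For each $\lambda$ in the block, start the strategy with leverage $\zeta$ and capital $S_\tau^\zeta/A_R(\zeta)$. Combine these strategies with the weights that define $I_\Lambda$.

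By (2), the combined position at date $j\ge\tau$ is worth

$$M_{\Lambda,j}=I_\Lambda\big[A_{(r_{\tau+1},\dots,r_j)}/A_R\big](S_j).$$

It is self-financing, and it is real because $\lambda$ and $-\lambda$ contribute conjugate terms. Let $g_{\Lambda,j}=M_{\Lambda,j}-M_{\Lambda,\tau}$ be its gain. Set $g_{\Lambda,j}=0$ before $\tau$ and in idle blocks. Our strategy is

$$G_j=C_b(K)+(S_j-1)-\sum_\Lambda g_{\Lambda,j}. \tag{6}$$

**PROPOSITION 2 (Replication).** Let $m\le1/2$, $k\ge3$, $\varepsilon\ge0$ and $K>0$, and let $b$ be any list. On every path in $\Psi$, strategy (6) satisfies

$$\big|G_n-(S_n-K)^+\big|\le c_2\,\big(me^{-c_1k}+\varepsilon\big)\sqrt{K\max_{0\le j\le n}S_j}.$$

If $\varepsilon>0$, then also

$$|V^\pm(K)-C_b(K)|\le c_2\,\big(me^{-c_1k}+\varepsilon\big)\sqrt K.$$

The constants do not depend on the volatility or on the number of periods. As $k\to\infty$ and $\varepsilon\downarrow0$ with $m$ fixed, the no-arbitrage interval shrinks to the single point $C_b(K)$.

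## 4. Optimal Bounds

### 4.1. The width of the no-arbitrage interval

The error of (6) is concentrated on paths that are near the strike when little volatility remains. Insurance against this event is cheap.

**LEMMA 2.** Let $0<q\le1$ and $\rho\ge m$. There is a strategy with $G_0\lesssim\rho/q$ that is nonnegative as long as $\sum_{i\le j}r_i^2\le q^2+\rho^2$, and that satisfies

$$G_j\ge\frac{\sqrt{S_j}}{1+\ln^2(S_j/K)/\rho^2}\qquad\text{whenever }\ \Big|q^2-\sum_{i\le j}r_i^2\Big|\le\rho^2.$$

Adding this insurance to (6), block by block, improves the price bound by a factor $m/q$.

**PROPOSITION 3 (Width).** Let $m\le1/2$, $k\ge4$ and $m\le q\le1$. For all $\varepsilon>0$ that are sufficiently small in terms of $m$ and $k$, and all $K>0$,

$$|V^\pm(K)-C_b(K)|\le c_2\sqrt K\,\frac{m^2}q\,e^{-c_1k}.$$

This also determines the optimal regret guarantee in the sense of DKM. The supremum of the fractions of $\max\{1,S_n\}$ that an admissible strategy can guarantee from \$1 is $1/(1+V^+(1))$. It therefore equals $1/(1+C_b(1))$ up to the error above.

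### 4.2. Other statistics

One might hope that better chosen statistics would determine the price faster. Let $\phi_1,\dots,\phi_k$ be continuous on $[-m,m]$, with $\phi_i(x)=O(x^2)$ at zero. This condition says that the statistics do not detect drift. Let $\Psi^\phi$ be the set of paths on which $Q_2$ and each $\sum_j\phi_i(r_j)$ are within $\varepsilon$ of their values on $b$.

**PROPOSITION 4 (Optimality).** Let $m\le1/2$, $m\le q\le1$ and $k\ge1$. For any such $\phi_1,\dots,\phi_k$ there is a list $b$ with $Q_2(b)=q^2$ such that, for every $\varepsilon>0$, the upper and lower prices on $\Psi^\phi$ satisfy

$$V^+(1)-V^-(1)\ge\frac{m^2}q\,e^{-c_3k}.$$

Taking the $\phi_i$ to be powers gives the same lower bound for $\Psi$. So for $k\ge4$ and vanishing tolerance, the largest width over forecasts with volatility $q\in[m,1]$ lies between $e^{-c_3k}m^2/q$ and $2c_2e^{-c_1k}m^2/q$. In particular, no finite number of these statistics gives a unique price for all forecasts.

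### 4.3. Comparison to Black and Scholes

Let $BS(K,q)$ be the Black–Scholes price with total volatility $q$. Let $\varphi$ be the standard normal density and $d_1=q/2-(\ln K)/q$.

**COROLLARY 1.** Under the assumptions of Proposition 3, each of $V^+(K)$, $V^-(K)$ and $C_b(K)$ equals

$$BS(K,q)-\frac{Q_3(b)}{3q}\,\varphi(d_1)\left(\frac32+\frac{\ln K}{q^2}\right)+O\!\left(\sqrt K\,\frac{m^2}q\right),$$

with an absolute constant in the error term.

The skewness correction is thus an arbitrage relation. Its sign may be surprising: a forecast of *negative* realized skewness *raises* the price of calls with high strikes. Example 1 shows why. The size of the fall is known, while the rise that precedes it is not.

The correction can be of order $m$. Let $q^2/m^2$ be a large integer, and compare the list consisting of that many copies of $m$ with the list of copies of $-m$. At $K=e^q$ their prices differ by at least $cm$. By Proposition 1, both prices lie in the interval for $k=2$. Quadratic variation alone therefore cannot give the accuracy of Proposition 3.

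## 5. Conclusion

Continuity of the price path can be replaced by information about realized moments. With returns of at most 50%, accurate forecasts of the moments up to order $k$ determine call prices with an error that is exponentially small in $k$. No faster order of convergence holds for all forecasts.

The results have limits. The tolerance $\varepsilon^p$ is demanding for high moments. Our constants were chosen to keep the proofs short and are far from practical values. We have not determined the best exponent, or the exact order of the width when $k=3$.

## 6. Appendix

We first record three estimates. In block $\Lambda$ put $\rho=\max\{m,1/\Lambda\}$. Define $\ln A_R$ as the sum of the terms $\operatorname{Log}(1+\zeta x)-\zeta\ln(1+x)$, which makes sense because $\operatorname{Re}(1+\zeta x)\ge3/4$. For every list $R$, throughout the block,

$$|A_R|\ge e^{H(R)/200}, \tag{7}$$

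$$\sum_{x\in R}\min\{1,\Lambda^2x^2\}\le2H(R),\qquad Q_2(R)\le2\rho^2H(R), \tag{8}$$

$$|\partial_\lambda^{\,i}\ln A_R|\lesssim\rho^iH(R)\qquad(1\le i\le8). \tag{9}$$

For (7), the right side of (3) is at least $1+\Lambda^2x^2/96\ge(1+\Lambda^2x^2)^{1/96}$.

For (8), use $\min\{1,t\}\le2\ln(1+t)$ and $x^2\le\rho^2\min\{1,\Lambda^2x^2\}$.

For (9), the first derivative of one term has modulus

$$\left|\frac x{1+\zeta x}-\ln(1+x)\right|\lesssim\min\{|x|,\Lambda x^2\}\le\rho\min\{1,\Lambda^2x^2\}.$$

For $i\ge2$ the modulus is $\lesssim|x|^i\le\rho^{i-2}x^2$. Now apply (8).

**PROOF OF PROPOSITION 1.**

Fix $\alpha\in(0,1]$ and let $\alpha_t=\alpha/t$. The adversary treats the entries of $b$ one after another. In the $t$-th period devoted to an entry $x$, he plays $x$ with probability $\alpha_t/(1+\alpha_t)$ and then moves to the next entry. Otherwise he plays the waiting return $-\alpha_tx$. Each return has conditional mean zero.

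The probability of still waiting after $T$ periods is $\prod_{t\le T}(1+\alpha_t)^{-1}$. This event contributes $\prod_{t\le T}(1-\alpha_tx)/(1+\alpha_t)$ to the expected gross return. Both products tend to zero, because $\sum\alpha_t=\infty$ and $x\ge-1/2$. Hence $n$ is almost surely finite and $\mathbb E S_n=1$.

The squares of the waiting returns sum to at most $2\alpha^2q^2$. When this is at most $\varepsilon^2$, the path lies in $\Psi$.

For an admissible strategy, $G_j+B(1+S_j)$ stopped at $n$ is a nonnegative martingale. Fatou's lemma and $\mathbb ES_n=1$ give $\mathbb EG_n\le G_0$. Therefore

$$V^-(K)\le\mathbb E(S_n-K)^+\le V^+(K). \tag{10}$$

Let $\alpha\to0$. Since $\sum\alpha_t^2\to0$, the sum of the $\alpha_t$ over the waiting periods of an entry converges in law to a standard exponential variable $E$. For the same reason, the gross return associated with $x$ converges in law to $(1+x)e^{-xE}$. Thus $S_n\to Y_b$ in law, and

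$$\mathbb E(S_n-K)^+=1-\mathbb E\min\{S_n,K\}\to C_b(K).\qquad ♦$$

**PROOF OF LEMMA 1.**

(i) In a low block every entry has $\Lambda^2x^2\le1/4$, so $\ln(1+\Lambda^2x^2)\ge\frac45\Lambda^2x^2$. Hence

$$H(R')\le\Lambda^2Q_2(R')\le\tfrac54L+2\Lambda^2\varepsilon^2\le2L.$$

In a high block let $h=\lfloor k/2\rfloor$ and

$$F_R(z)=\prod_{x\in R}(1+\Lambda^2x^2z)=\sum_j\sigma_j(R)z^j.$$

The coefficient of $z^p$ in $\ln F_R$ is $(-1)^{p-1}\Lambda^{2p}Q_{2p}(R)/p$. For $p\le h$, these coefficients for $R$ and $R'$ differ by at most $2\cdot64^{-p}/p$. Exponentiating, we see that for $j\le h$, $\sigma_j(R')$ is at most the coefficient of $z^j$ in

$$\tilde F(z)=F_R(z)(1-z/64)^{-2}.$$

This series has nonnegative coefficients, with $\tilde F(1)\le2e^L$ and $\tilde F(2)\le2F_R(1)^2\le2e^{2L}$. Thus

$$\sigma_h(R')\le2^{1-h}e^{k/50}\le1/2.$$

Elementary symmetric functions of nonnegative numbers satisfy $\sigma_{j+h}\le\sigma_j\sigma_h$. It follows that

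$$e^{H(R')}=F_{R'}(1)\le2\sum_{j<h}\sigma_j(R')\le4e^L\le e^{2L}.$$

(ii) Call an entry $x$ *large* if $\Lambda|x|>1/2$. Let $a_1,\dots,a_\ell$ be the large entries of the two lists together. In a low block $\ell=0$. In a high block each large entry contributes more than $1/5$ to $H(R)+H(R')$, so $\ell\le20L\le(k-1)/4$. Define

$$W(x)=x^{k-1-\ell}\prod_{i=1}^\ell(x-a_i),\qquad w_t=-\frac1{t\zeta}\quad(0<t\le1).$$

On the complex disc $|x|\le1/(2\Lambda)$ we have $|x/w_t|\le\Lambda|x|/2\le1/4$. Also $|w_t-a_i|=|w_t|\,|1+t\zeta a_i|\ge\frac34|w_t|$. Therefore

$$\frac{|x-a_i|}{|w_t-a_i|}\le1+\frac{|x-w_t|}{|w_t-a_i|}\le4,\qquad \left|\frac{W(x)}{W(w_t)}\right|\le4^\ell\left(\frac{\Lambda|x|}2\right)^{k-1-\ell}.$$

Let $\theta=\min\{\Lambda m,1/2\}$. The last ratio is at most $1$ on the disc, and at most $\theta^{k-1}$ at every entry that is not large.

Now compare

$$\operatorname{Log}(1+\zeta x)-\zeta x=-\zeta^2x^2\int_0^1\frac{t\,dt}{1+t\zeta x}$$

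with

$$P_1(x)=-\zeta^2x^2\int_0^1\frac{1-W(x)/W(w_t)}{1+t\zeta x}\,t\,dt.$$

The last fraction is a polynomial in $x$ of degree at most $k-2$, since its numerator vanishes at $w_t$. It is bounded by $3$ on the disc. Hence $P_1$ is a combination of $x^2,\dots,x^k$ and is bounded by $1$ on the disc. By Cauchy's estimate, its $p$-th coefficient is at most $(2\Lambda)^p$ in modulus.

The two displayed expressions agree at every large entry. At any other entry they differ by at most $\Lambda^2x^2\theta^{k-1}$. By (8), the total difference over both lists is $\lesssim L\theta^{k-1}\lesssim L\delta$.

Let $P_2$ be the Taylor polynomial of degree $k$ of $-\zeta(\ln(1+x)-x)$. It is also a combination of $x^2,\dots,x^k$ with coefficients at most $(2\Lambda)^p$. Its error at an entry is at most $\Lambda x^2m^{k-1}$, so by (8) its total error is $\lesssim L\Lambda\rho^2m^{k-1}$. In a low block, $\Lambda\rho^2\le1$ and $m^{k-1}\le\delta$. In a high block, $\Lambda\rho^2\le2e^{k/500}$ and $m^{k-1}\le2^{1-k}$. In both cases the total error is $\lesssim L\delta$.

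Finally, the lists are close, so the sums of $P_1+P_2$ over them differ by at most $4\sum_{p\ge2}(2\Lambda\varepsilon)^p\lesssim\Lambda^2\varepsilon^2$. Altogether $|\ln A_{R'}-\ln A_R|\lesssim\kappa$. Since $\kappa\lesssim1$, exponentiating proves the claim. ♦

**PROOF OF PROPOSITION 2.**

Fix a path in $\Psi$. We have $G_n-(S_n-K)^+=\sum_\Lambda\mathcal E_\Lambda$, where

$$\mathcal E_\Lambda=I_\Lambda[1](S_n)-I_\Lambda[1/A_b](1)-g_{\Lambda,n}.$$

In an active block let $R'=(r_{\tau+1},\dots,r_n)$ be the true completion at date $\tau$. Then

$$\mathcal E_\Lambda=\begin{cases}I_\Lambda[1](S_n)-I_\Lambda[1/A_b](1)&\text{if idle},\\[2pt] I_\Lambda[1-A_{R'}/A_R](S_n)&\text{if active and }\tau=0,\\[2pt] I_\Lambda[1-A_{R'}/A_R](S_n)+I_\Lambda[1/A_R](S_\tau)-I_\Lambda[1/A_b](1)&\text{if active and }\tau>0.\end{cases} \tag{11}$$

By Lemma 1(i), every completion at date $\tau$ has $H\le2L$. By Lemma 1(ii), $|1-A_{R'}/A_R|\lesssim\kappa$.

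Suppose that $\tau>0$. Then $b$ is a completion at date $0$ and $(r_\tau,R)$ is a completion at date $\tau-1$, so both have $H>L$. In every active block $\ln(1+\Lambda^2m^2)\le L/2$. Hence $H(R)\ge L/2$, and (7) gives $|1/A_R|\le\delta$ and $|1/A_b|\le\delta$.

Set $\kappa=1$ and $\tau=0$ for idle blocks. Every function in brackets in (11) is then $\lesssim\kappa$ in modulus. Since $|I_\Lambda[u](S)|\lesssim\sqrt{KS}\,\Lambda^{-1}\sup|u|$,

$$|\mathcal E_\Lambda|\lesssim\frac\kappa\Lambda\sqrt K\,\big(1+\sqrt{S_\tau}+\sqrt{S_n}\big). \tag{12}$$

It remains to sum $\kappa/\Lambda$ over the blocks.

- In low blocks, $\theta=\Lambda m$ runs over a geometric sequence bounded by $1/2$. Since $k\ge3$, we get $\sum L\delta/\Lambda\lesssim mk\sum\theta^{k-2}\ln(1/\theta)\lesssim mk2^{-k}$.
- In high blocks, $\sum1/\Lambda\le4m$ and $L\delta\lesssim e^{-ck}$.
- Over active blocks, $\sum\Lambda\varepsilon^2\le\varepsilon$.
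- Over idle blocks, $\sum1/\Lambda\lesssim\varepsilon+me^{-k/500}$. When $k<1000$, this follows from $\sum_{\Lambda m>1/2}1/\Lambda\le4m$.

Thus $\sum\kappa/\Lambda\lesssim me^{-ck}+\varepsilon$, which proves the first claim.

For the second claim, cover the right side of (12) using $\sqrt S\le(1+S)/2$. That is, add to $\pm G$ nonnegative buy-and-hold portfolios, and liquidate at date $\tau$ the part that covers $\sqrt{S_\tau}$. Their total cost is $\lesssim\sqrt K\sum\kappa/\Lambda$. The resulting strategies dominate $\pm(S_n-K)^+$.

They are also admissible. By (3), $|A_{(r_{\tau+1},\dots,r_j)}|\le|A_{R'}|\lesssim|A_R|$, so $|M_{\Lambda,j}|\lesssim\sqrt{KS_j}/\Lambda$. The term $M_{\Lambda,\tau}$ is a constant if $\tau=0$, and otherwise it is covered by the portfolio liquidated at $\tau$. This bounds $V^+$ from above and $V^-$ from below. Proposition 1 gives the remaining inequalities. ♦

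**PROOF OF LEMMA 2.**

Let $D$ and $M\ge3$ be absolute constants, chosen below in that order. If $M\rho^2>q^2$, the portfolio $(1+S_j)/2$ suffices.

Otherwise put $y_j=\ln(S_j/K)$ and $v_j=M\rho^2+q^2-\sum_{i\le j}r_i^2$. At the dates in question, $(M-1)\rho^2\le v_j\le2$. For $v\ge\rho^2$ write $z=y/\sqrt v$ and $\omega=(\rho^2/v)^{1/4}\le1$, and define

$$U(y,v)=v^{-1/2}\left[D(2-\omega)e^{-z^2/2}+\frac\omega{1+z^2}\right].$$

The function $v^{-1/2}e^{-z^2/2}$ solves the heat equation, and the second term of $U$ equals $\rho^{1/2}v^{1/4}/(v+y^2)$. Differentiating gives

$$U_v-\tfrac12U_{yy}\ \ge\ \omega v^{-3/2}\left[\frac D4e^{-z^2/2}+\frac1{4(1+z^2)}-\frac4{(1+z^2)^2}\right]\ \ge\ \frac{\omega v^{-3/2}}{8(1+z^2)}. \tag{13}$$

The last inequality is automatic when $1+z^2\ge32$. We choose $D$ so that it also holds for the remaining $z$.

For $(M-1)\rho^2\le v\le2$ and $|x|\le m$, let

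$$\Phi(x)=\sqrt{1+x}\;U\big(y+\ln(1+x),\,v-x^2\big).$$

Then $\frac12\Phi''(0)=-(U_v-\frac12U_{yy})-U/8$. The derivatives of $U$ of order at most three satisfy

$$|\partial_y^i\partial_v^lU|\lesssim \frac{v^{-1/2-i/2-l}}{1+z^2}.$$

Since $x^2\le\rho^2\le v/2$ and $v\le2$, the chain rule gives $|\Phi'''(x)|\lesssim v^{-2}/(1+z^2)$, with a constant independent of $M$.

Now $|x|/\sqrt v\le\omega^2$ and $\omega\le(M-1)^{-1/4}$. For large $M$, (13) therefore shows that the negative quadratic term of $\Phi$ dominates the cubic remainder. Hence

$$\Phi(x)\le\Phi(0)+x\Phi'(0).$$

Start with $U(y_0,v_0)\lesssim1/q$, and invest $\sqrt{S_j}\,\Phi'(0)$ dollars in the stock at date $j$. By induction, wealth is at least $\sqrt{S_j}\,U(y_j,v_j)>0$. When $v_j\le(M+1)\rho^2$, the second term of $U$ is at least $c\rho^{-1}/(1+y_j^2/\rho^2)$. Multiplying the strategy by $\rho/c$ completes the proof. ♦

**PROOF OF PROPOSITION 3.**

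Take $\varepsilon\le m$ so small that every low or high block is active and has $\Lambda^2\varepsilon^2\le L\delta$. For idle blocks set $L=\kappa=1$. We improve the estimates for the terms in (11).

Consider first the constant term $I_\Lambda[1/A_b](1)$. By (8), $H(b)\ge q^2/(2\rho^2)$, so $e^{-H(b)/400}\lesssim\rho/q$. If the block is active and $\tau>0$, then also $e^{-H(b)/400}\le\delta$. By (7), wherever this term occurs in (11), it is

$$\lesssim\sqrt K\,\frac{\kappa\rho}{\Lambda q}.$$

Every other term has the form $I_\Lambda[u](S_j)$ with $j\in\{\tau,n\}$ and $|u|\lesssim\kappa$. Since $H(R),H(R')\le2L$, estimate (9) gives $|u^{(i)}|\lesssim(L\rho)^i$ for $i\le8$. The $i$-th derivative of $\chi(|\zeta|/\Lambda)/|\zeta|^2$ is $\lesssim\Lambda^{-2}\rho^i$.

Write $S^\zeta K^{1-\zeta}=\sqrt{KS}\,e^{i\lambda y}$ with $y=\ln(S/K)$. Integrating by parts eight times, and also using the trivial bound, we obtain

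$$|I_\Lambda[u](S)|\lesssim\frac{\sqrt{KS}}\Lambda\min\left\{\kappa,\Big(\frac{L\rho}{|y|}\Big)^8\right\}\lesssim\frac{\sqrt K\,\kappa^{3/4}L^2}\Lambda\cdot\frac{\sqrt S}{1+y^2/\rho^2}.$$

At $j=\tau$ and at $j=n$, (8) gives

$$\Big|q^2-\sum_{i\le j}r_i^2\Big|\le4L\rho^2+\varepsilon^2\le5L\rho^2.$$

Apply Lemma 2 with $\sqrt{5L}\,\rho$ in place of $\rho$, stopping the strategy at $\tau$ for the term at $\tau$. This covers all of the errors with nonnegative portfolios. Admissibility follows as in Proposition 2. The total additional cost is

$$\lesssim\frac{\sqrt K}q\sum_\Lambda\frac\rho\Lambda\,\kappa^{3/4}L^{5/2}.$$

In a low block, $\rho=1/\Lambda$. With $\theta=\Lambda m$, the summand is

$$\lesssim m^2\,\theta^{1/4+3(k-4)/4}\,\big(k\ln(1/\theta)\big)^{13/4}.$$

Since $k\ge4$, these terms sum to $\lesssim m^2e^{-ck}$.

In all other blocks $\rho\le2m$. For high blocks, $\sum1/\Lambda\le4m$ and $\kappa^{3/4}L^{5/2}\lesssim e^{-ck}$. For idle blocks, $\sum1/\Lambda\lesssim me^{-k/500}$. The whole sum is therefore $\lesssim m^2e^{-ck}$. Together with Proposition 1, this proves the claim. ♦

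**PROOF OF PROPOSITION 4.**

*Step 1: two lists with the same statistics.* Let $N=k+4$ and $s=m/(MN)$, where $M\ge1$ is a large absolute constant. Let $T_N$ be the Chebyshev polynomial of degree $N$. Consider the real polynomials $p$ of degree at most $N-3$ with $\max_{[-1,1]}|p|=1/2$. They form a sphere of dimension $k+1$.

For each such $p$, the polynomial $T_N+p$ alternates in sign at the $N+1$ extreme points of $T_N$. So it has $N$ simple roots in $(-1,1)$. Its three leading coefficients are those of $T_N$, so the squares of the roots sum to $N/2$. Let $R(p)$ be the list of these roots, multiplied by $s$.

Borsuk's theorem (1933) says that a continuous map from the $(k+1)$-sphere to $\mathbb R^{k+1}$ takes the same value at some pair of antipodal points. Hence there is a $p$ for which $R=R(p)$ and $R'=R(-p)$ have the same statistics $\sum\phi_i$ and the same product $Z=\prod(1+x)$. Both lists have $Q_2=s^2N/2\le q^2/2$.

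*Step 2: their prices differ.* With $w=-1/(s\zeta)$,

$$\prod_{x\in R}(1+\zeta x)-\prod_{x\in R'}(1+\zeta x)=(-s\zeta)^N\,2^{2-N}p(w). \tag{14}$$

Take $\lambda_l=(1+l/N)/s$ for $l=0,\dots,N-1$. Then $1\le|s\zeta_l|\le3$. The corresponding points satisfy $|w_l|\le1$ and $|w_l-w_{l'}|\ge|l-l'|/(9N)$. Lagrange interpolation at these points gives

$$\tfrac12\le\max_l|p(w_l)|\sum_{l=0}^{N-1}\frac{(18N)^{N-1}}{l!\,(N-1-l)!}\le(36e)^N\max_l|p(w_l)|.$$

At each $\zeta_l$ we have $|1+\zeta_lx|\le4$ for all entries, and $Z\ge2^{-N}$. By (14), for some $l$,

$$|1/A_R(\zeta_l)-1/A_{R'}(\zeta_l)|\ge c^N,$$

where $c$ does not depend on $M$.

Let $f(y)=e^{-y/2}\big(C_R(e^y)-C_{R'}(e^y)\big)$. By (5), the Fourier transform of $f$ is $-(1/A_R-1/A_{R'})/|\zeta|^2$. Therefore

$$\int_{\mathbb R}|f|\ge s^2c^N/9. \tag{15}$$

*Step 3: the difference is near the money.* Let $\eta=1/(2s)\ge1$. For $Y=Y_R$ or $Y=Y_{R'}$, the formula for the moments of $Y$ gives $\mathbb EY^{\pm\eta}\le(2e)^N$. We also have

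$$(Y-K)^+\le K(Y/K)^\eta/\eta,\qquad(K-Y)^+\le K(K/Y)^\eta/\eta.$$

Use the first inequality for $K\ge1$, and the second with put-call parity for $K<1$. This gives $|f(y)|\le2s(2e)^Ne^{-|y|/(4s)}$. Since $q\ge m$,

$$\int_{|y|>q}|f|\le16s^2(2e)^Ne^{-MN/4}.$$

For large $M$, (15) now implies $\int_{-q}^q|f|\ge s^2c^N/18$.

*Step 4: the adversary chooses between the lists.* Let $\nu^2=q^2-s^2N/2\in[q^2/2,q^2]$. Let $b^0$ consist of $J$ copies of $\nu/\sqrt J$, with $J$ large, and let $b=(b^0,R)$.

The adversary plays $b^0$ as in the proof of Proposition 1 and observes the resulting price $S$. He then plays either $R$ or $R'$ in the same way. The waiting returns change every statistic by $O(\alpha^2)$, so for small $\alpha$ all of his paths lie in $\Psi^\phi$. Inequality (10) applies to each rule for choosing the list.

As $\alpha\to0$, the two continuation values of the at-the-money call tend to $S\,C_R(1/S)$ and $S\,C_{R'}(1/S)$. Their difference is $\sqrt S\,f(-\ln S)$, a bounded continuous function of $S$. Compare the rule that always chooses the larger value with the rule that always chooses the smaller. Letting $\alpha\to0$, first in the second phase and then in the first, we obtain

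$$V^+(1)-V^-(1)\ge\mathbb E\Big[\sqrt{Y_{b^0}}\;\big|f(-\ln Y_{b^0})\big|\Big].$$

By the central limit theorem, as $J\to\infty$, $\ln Y_{b^0}$ converges to the normal law with mean $-\nu^2/2$ and variance $\nu^2$. Since $q\le1$, this law has density at least a constant times $1/q$ on $[-q,q]$. For large $J$, the right side is therefore at least a constant times $q^{-1}\int_{-q}^q|f|$. By Step 3, this is at least $e^{-c_3k}m^2/q$. ♦

**PROOF OF COROLLARY 1.**

By Proposition 3 it suffices to expand $C_b(K)$. Let $\gamma$ be a small absolute constant. For $|\zeta|m\le\gamma$, Taylor's formula and $\zeta(1-\zeta)=|\zeta|^2$ give

$$\ln A_b=\tfrac12|\zeta|^2q^2-\tfrac13|\zeta|^2(1+\zeta)Q_3+O(|\zeta|^4m^2q^2).$$

Here $|Q_3|\le mq^2$, so the last two terms together are at most $|\zeta|^2q^2/4$ in modulus. Put

$$u=e^{-|\zeta|^2q^2/2}\Big(1+\tfrac13|\zeta|^2(1+\zeta)Q_3\Big).$$

In this range, $|1/A_b-u|\lesssim m^2|\zeta|^2e^{-|\zeta|^2q^2/8}$.

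For $|\zeta|m>\gamma$, the same bound holds for $|u|$, while (3) gives $|1/A_b|\lesssim m/q$. The integral of $|\zeta|^{-2}$ over this range is $\lesssim m$.

Replacing $1/A_b$ by $u$ in (5) therefore causes an error $\lesssim\sqrt K\,m^2/q$. The first term of $u$ gives $BS(K,q)$. The second gives the stated correction, because

$$\frac1{2\pi}\int K^{1-\zeta}(1+\zeta)\,e^{-|\zeta|^2q^2/2}\,d\lambda=\frac{\varphi(d_1)}q\left(\frac32+\frac{\ln K}{q^2}\right).\qquad ♦$$

## 7. References

- Abernethy J., P. L. Bartlett, R. M. Frongillo and A. Wibisono (2013) "How to hedge an option against an adversary: Black-Scholes pricing is minimax optimal," *Advances in Neural Information Processing Systems* 26.
- Abernethy J., R. M. Frongillo and A. Wibisono (2012) "Minimax option pricing meets Black-Scholes in the limit," *ACM Symposium on Theory of Computing*; arXiv:1202.2585.
- Bick A. and W. Willinger (1994) "Dynamic spanning without probabilities," *Stochastic Processes and their Applications*, 50:349–374.
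- Black F. and M. Scholes (1973) "The pricing of options and corporate liabilities," *Journal of Political Economy*, 81:637–654.
- Borsuk K. (1933) "Drei Sätze über die n-dimensionale euklidische Sphäre," *Fundamenta Mathematicae*, 20:177–190.
- Carr P., R. Lee and M. Lorig (2021) "Robust replication of volatility and hybrid derivatives on jump diffusions," arXiv:2107.00554.
- Corcuera J. M., D. Nualart and W. Schoutens (2005) "Completion of a Lévy market by power-jump assets," *Finance and Stochastics*, 9:109–127.
- Cover T. (1991) "Universal portfolios," *Mathematical Finance*, 1:1–29.
- DeMarzo P., I. Kremer and Y. Mansour (2005) "On regret and options: A game theoretic approach for option pricing," working paper.
- DeMarzo P., I. Kremer and Y. Mansour (2006) "Online trading algorithms and robust option pricing," *ACM Symposium on Theory of Computing*, 477–486.
- DeMarzo P., I. Kremer and Y. Mansour (2016) "Robust option pricing: Hannan and Blackwell meet Black and Scholes," *Journal of Economic Theory*, 163:410–434.
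- DeVore R., R. Howard and C. Micchelli (1989) "Optimal nonlinear approximation," *Manuscripta Mathematica*, 63:469–478.
- Jarrow R. and A. Rudd (1982) "Approximate option valuation for arbitrary stochastic processes," *Journal of Financial Economics*, 10:347–369.
- Lam H. and Z. Liu (2014) "From Black-Scholes to online learning: Dynamic hedging under adversarial environments," arXiv:1406.6084.
- Lewis A. (2001) "A simple option formula for general jump-diffusion and other exponential Lévy processes," working paper.
- McLeish D. L. (1974) "Dependent central limit theorems and invariance principles," *Annals of Probability*, 2:620–628.
- Mykland P. (1993) "Asymptotic expansions for martingales," *Annals of Probability*, 21:800–818.
- Mykland P. (2000) "Conservative delta hedging," *Annals of Applied Probability*, 10:664–683.
- Schoenberg I. J. (1951) "On Pólya frequency functions I," *Journal d'Analyse Mathématique*, 1:331–374.
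- Stolyarov D., V. Vasyunin, P. Zatitskiy and I. Zlotnikov (2021) "Sharp moment estimates for martingales with uniformly bounded square functions," arXiv:2102.11568.
- Vovk V. (2012) "Continuous-time trading and the emergence of probability," *Finance and Stochastics*, 16:561–609.
- Yip W. Y., S. Olhede and D. Stephens (2008) "Hedging strategies and minimal variance portfolios for European and exotic options in a Lévy market," arXiv:0801.4941.
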